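# When Gaussian Process Thompson Sampling Is Minimax Optimal for Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient global optimization asks for a near-maximizer of a costly deterministic function after $N$ evaluations. For objectives in a ball of the Matérn reproducing kernel Hilbert space (RKHS) of smoothness $\nu$ on $[0,1]^d$, Wang, Zheng, Wang and Ng bounded the simple regret of Gaussian process Thompson sampling (GP-TS) by $O(N^{-\nu/d}\sqrt{\log N})$. They proved this tight for $\nu=5/2$, $d=1$, and removed the logarithm by capping the samples with a known norm bound. We show that the unmodified sampler already collects enough information for the minimax rate. Its posterior standard deviation at a point with optimality gap $\Delta$ is $O(N^{-\nu/d}+\Delta/\sqrt{\log N})$. Consequently the maximizer of the posterior mean has regret $O(N^{-\nu/d})$ for every $\nu$, with no cap and no knowledge of the norm. We then study when the best queried point loses the logarithm. For objectives with an interior maximizer, this happens exactly when $\nu\ge2$. Over the whole ball, the logarithm is absent for $\nu<1$ and present for $\nu\ge2$. If the worst case also ranges over initial designs, it is present exactly when $\nu\ge1$. The results hold in every dimension, for both discrete and continuous implementations.

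## 1 Introduction

We study the maximization of a function that can be evaluated exactly, but only $N$ times. Performance is measured by simple regret, the gap between the maximum and the value of the returned point. Over a Matérn RKHS ball, the best possible worst-case rate is $N^{-\nu/d}$ [2].

GP-TS chooses each query by maximizing a draw from the current Gaussian process (GP) posterior [4]. The *discrete implementation* maximizes over a finite grid, and the *continuous implementation* maximizes over the whole domain.

Wang et al. [1] proved that the best query of either implementation has expected regret $O(N^{-\nu/d}\sqrt{\log N})$. They gave a matching lower bound for one kernel, with $\nu=5/2$ and $d=1$. They also introduced a capped sampler, GP-CTS, which attains $N^{-\nu/d}$ when it is given a valid bound on the RKHS norm. They left open how far the lower bound extends and what to do when no norm bound is known. We therefore ask: *for which kernels does GP-TS lose the logarithm, and must its sampling rule be changed to avoid the loss?*

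The analysis in [1] uses optimistic samples, which occur with constant probability. We use much rarer samples, which exceed the posterior mean at a chosen point by about $\sqrt{\log N}$ standard deviations. If that point is still too uncertain, such a sample is maximized at a location whose posterior covariance with the point is large. These samples occur often enough to remove the excess uncertainty. This gives a bound on the posterior standard deviation over the whole decision domain, which drives both our upper and our lower bounds.

The paper makes three contributions.

1). **The minimax rate without a cap.** For any Hölder continuous kernel whose Kolmogorov widths decay with exponent $\alpha$, the posterior-mean maximizer after $N$ rounds of unmodified GP-TS has regret $O(N^{-\alpha})$ (Theorems 1 and 2). No norm bound is supplied to the algorithm.

2). **No logarithm for rough kernels.** The best query itself has regret $O(N^{-\nu/d})$ for all objectives when $\nu<1$, and for objectives with an interior maximizer when $\nu<2$ (Theorem 3).

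3). **Matching lower bounds in every dimension.** The factor $\sqrt{\log N}$ is necessary for all $\nu\ge2$, including the endpoint. With one badly placed initial observation, it is necessary for all $\nu\ge1$ (Theorem 4).

One case of the best-query problem is not settled here: $1\le\nu<2$ with a maximizer at the boundary and no initial design.

### 1.1 Related Work

**Rates under exact observations.** Bull [2] identified the minimax rate. Vazquez and Petit [3] showed that fixed-prior expected improvement (EI) attains it, and we use their bound on the uncertainties along an arbitrary query sequence. Maximum-variance sampling reduces the posterior standard deviation at the optimal rate [7], and combining it with a posterior-mean recommendation is standard [8]. Our upper bounds show that GP-TS achieves this reduction wherever the objective is nearly optimal. Liu [6] counts the visits of EI near a maximizer and notes that one initial point can delay its first visit to a vertex maximizer. Our construction for $\nu\ge1$ uses a similar effect.

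| Output and worst case | Smoothness | Wang et al. [1] | This paper |
|---|---|---|---|
| Posterior-mean maximizer, whole ball | $\nu>0$ | not treated | $\Theta(N^{-\nu/d})$ |
| Best query, whole ball | $\nu<1$ | $O(\beta_N)$ | $\Theta(N^{-\nu/d})$ |
| Best query, interior maximizer | $1\le\nu<2$ | $O(\beta_N)$ | $\Theta(N^{-\nu/d})$ |
| Best query, either class | $\nu\ge2$ | $O(\beta_N)$, tight for $\nu=5/2$, $d=1$ | $\Theta(\beta_N)$ |
| Best query, whole ball and all initial designs | $\nu\ge1$ | not treated | $\Theta(\beta_N)$ |

*Table 1. Expected simple regret of GP-TS, where $\beta_N=N^{-\nu/d}\sqrt{\log N}$. For $\nu=1$, "interior" requires a margin of order $N^{-1/d}$.*

**Analyses of GP-TS.** Chowdhury and Gopalan [4] treat noisy cumulative regret. Takeno and Iwazaki [5] give noiseless bounds, which [1] sharpens. Our lower bounds build on the mechanism found in [1], where fluctuations over a plateau beat a peak that is pinned by a nearby observation. We also adapt the covariance comparison on the plateau from that paper. The principle that Thompson samples are informative about the optimum is familiar from the Bayesian analysis of Russo and Van Roy [9]. Our Lemma 3 is a frequentist statement in that spirit, proved by a change of measure.

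## 2 Background

Let $\mathcal X=[0,1]^d$. An algorithm queries $x_1,\dots,x_N\in\mathcal X$ and observes a fixed function $f$ without error. Put
$$f^*=\max_{\mathcal X}f,\qquad X_n=\{x_1,\dots,x_n\},\qquad r_N^{\rm best}=f^*-\max_{n\le N}f(x_n).$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of the RKHS $\mathcal H_k$, and $k_x=k(x,\cdot)$. Unlabelled positive constants $c,C$ may change between occurrences.

### 2.1 GP Posterior and RKHS Geometry

Let $\mu_n$, $c_n$ and $s_n$ be the posterior mean, covariance and standard deviation of $\mathcal{GP}(0,k)$ after $n$ observations. Let $\mathcal R_n$ consist of the functions in $\mathcal H_k$ that vanish on $X_n$. Then $c_n$ is the reproducing kernel of $\mathcal R_n$, and $f-\mu_n$ is the orthogonal projection of $f$ onto $\mathcal R_n$. Hence
$$|u|\le\|u\|s_n\quad(u\in\mathcal R_n),\qquad \|f-\mu_n\|\le\|f\|,\qquad |s_n(x)-s_n(y)|\le\|k_x-k_y\|.\tag{1}$$
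The functions $s_n$ decrease with $n$. When $s_{n-1}(x_n)>0$,
$$s_n(y)^2=s_{n-1}(y)^2-\frac{c_{n-1}(x_n,y)^2}{s_{n-1}(x_n)^2}.\tag{2}$$

### 2.2 Regularity Assumptions

The three assumptions of [1] are in force throughout.

**Assumption 1.** The kernel is continuous and positive semidefinite with $k(x,x)\le1$, and $\|f\|\le B$.

**Assumption 2.** There are $A,\alpha>0$ such that $\inf_{\dim V\le j}\sup_x\operatorname{dist}(k_x,V)\le Aj^{-\alpha}$ for all $j\ge1$, where $V$ ranges over subspaces of $\mathcal H_k$.

**Assumption 3.** There are $L_k>0$ and $\zeta\in(0,1]$ such that $\|k_x-k_y\|\le L_k|x-y|^\zeta$.

A *kernel constant* depends only on $k,d,A,\alpha,L_k,\zeta$. We put $\beta_n=n^{-\alpha}\sqrt{\log n}$.

A normalized Matérn kernel with any fixed lengthscale satisfies the kernel conditions with $\alpha=\nu/d$ [1, Proposition 1]. Its RKHS is the restriction to $\mathcal X$ of the Sobolev space $H^\tau(\mathbb R^d)$, where $\tau=\nu+d/2$, with equivalent norms [13, Chapter 10]. The Sobolev–Slobodeckij seminorms on cubes $Q_i\subset\mathcal X$ with disjoint interiors therefore satisfy
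$$\sum_i|u|_{H^\tau(Q_i)}^2\le C\|u\|^2.\tag{3}$$

For $j=1,2$, define
$$\omega_j(r)=\begin{cases}r^{\min\{\nu,j\}},&\nu\ne j,\\ r^j\sqrt{\log(2+1/r)},&\nu=j.\end{cases}$$
Let $[u]_{j,Q}=\sup_Q|D^ju|$ for $j=0,1,2$, and let $[u]_{1/2,Q}$ be the Hölder seminorm of exponent $1/2$. The following standard estimates are proved in Appendix A.

**Proposition 1 (Matérn estimates).** *For a Matérn kernel, the following hold with kernel constants $c,C,\rho>0$ and for all $u\in\mathcal H_k$.*

*(i) Whenever the points involved lie in $\mathcal X$,*
$$|u(x+z)-u(x)|\le C\|u\|\omega_1(|z|),\qquad |u(x+z)-2u(x)+u(x-z)|\le C\|u\|\omega_2(|z|).$$
*If $\nu>1$, then also $|u(x+z)-u(x)-z\cdot\nabla u(x)|\le C\|u\|\omega_2(|z|)$.*

*(ii) If the open balls of radius $h\le1$ around $z_1,\dots,z_K\in\mathcal X$ are disjoint and miss $X_n$, then $[c_n(z_i,z_j)]_{i,j}\succeq ch^{2\nu}I$. In particular, $s_n(x)\ge c\operatorname{dist}(x,X_n)^\nu$ for $n\ge1$.*

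*(iii) Let $Q\subset\mathcal X$ be a closed cube of side $h$, all of whose points are within $\rho h$ of a set $Y$. For $\theta\in\{0,\frac12,1,2\}$ with $\theta<\nu$,*
$$h^\theta[u]_{\theta,Q}\le C\Big(h^\nu|u|_{H^\tau(Q)}+\sup_{Y\cap Q}|u|\Big).$$

### 2.3 Gaussian Process Thompson Sampling

Fix a scale $v>0$ and a nonempty compact decision domain $\mathcal D\subset\mathcal X$. Given the history $\mathcal F_{n-1}$, GP-TS draws a continuous path $Z_n\sim\mathcal{GP}(0,c_{n-1})$ and queries
$$x_n\in\operatorname*{arg\,max}_{\mathcal D}G_n,\qquad G_n=\mu_{n-1}+vZ_n,$$
with measurable tie-breaking. For finite $\mathcal D$, the values of $Z_n$ outside $\mathcal D$ serve only the analysis.

We allow an *initial design*: the first $n_0\le N/2$ queries may be prescribed points of $\mathcal X$. *Standard GP-TS*, as in [1], has $n_0=0$. Write
$$f_{\mathcal D}^*=\max_{\mathcal D}f,\qquad \Delta(x)=f_{\mathcal D}^*-f(x).$$
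For any finite linear combination $L$ of point evaluations, the reproducing property gives
$$\operatorname{Var}(LZ_n\mid\mathcal F_{n-1})^{1/2}=\sup\{|Lu|:u\in\mathcal R_{n-1},\ \|u\|\le1\}.\tag{4}$$

### 2.4 Three Known Estimates

**Lemma 1.** *There are kernel constants $C_{\rm sep},C_{\rm env}$ for which the following hold.*

*(i) For every query sequence and every real $M>0$, fewer than $M$ rounds satisfy $s_{n-1}(x_n)>C_{\rm sep}M^{-\alpha}$.*

*(ii) Let $U$ be a continuous centered Gaussian process on $\mathcal X$ with standard deviation $\sigma(x)$ and $\operatorname{Var}(U(x)-U(y))\le9L_k^2|x-y|^{2\zeta}$. For $M\ge3$, with probability at least $1-M^{-2}$,*
$$|U(x)|\le C_{\rm env}\sqrt{\log M}\,\big(\sigma(x)+M^{-\alpha-1}\big)\quad\text{for all }x\in\mathcal X.$$

*(iii) Let $V\sim\mathcal N(0,\Sigma)$ in $\mathbb R^K$, where $K\ge3$ and $0\prec aI\preceq\Sigma\preceq a'I$. For an absolute constant $c$,*
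$$\mathbb P\Big(\max_iV_i\le\sqrt{a\log K}-\sqrt{8a'}\Big)\le e^{-K/2}+e^{-c\sqrt{K/\log K}}.$$

Part (i) is [1, Lemma 1], which goes back to [3], and part (iii) is [1, Proposition 8]. For (ii), the chaining bound [1, Lemma 7] gives, for any integer $J\ge1$,
$$|U|\le t\sigma+CJ^{-\zeta}(t+1),\qquad t^2=2\log\big(4(J+1)^dM^2\big),$$
with the stated probability. Take $J=\lceil M^{(\alpha+1)/\zeta}\rceil$. By (4) and Assumption 3, part (ii) applies conditionally to $Z_n$.

## 3 Simple Regret Upper Bounds of GP-TS

### 3.1 Two Key Lemmas

The first lemma records the forms of the Chernoff bound and the Cameron–Martin theorem that we need. It is proved in Appendix B.

**Lemma 2 (Counting and shifting).**

*(i) For finitely many adapted indicators $O_n$, with $q_n=\mathbb E[O_n\mid\mathcal F_{n-1}]$, and for $a>0$,*
$$\mathbb P\Big(\sum q_n\ge a,\ \sum O_n\le a/2\Big)\le e^{-a/8}.$$

*(ii) Fix a history before round $n$. For $w\in\mathcal R_{n-1}$ and a Borel set $\mathcal C\subset C(\mathcal X)$,*
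$$\mathbb P(Z_n-w\in\mathcal C\mid\mathcal F_{n-1})\ge e^{-\|w\|^2}\,\mathbb P(Z_n\in\mathcal C\mid\mathcal F_{n-1})^2.$$

Given a level $b>0$, call round $n$ *calm* if
$$\mathbb P\Big(\max_{\mathcal D}G_n\le f_{\mathcal D}^*+b\ \Big|\ \mathcal F_{n-1}\Big)\ge\frac58.$$
This property is determined before the sample is drawn. In a calm round, the query has a quantifiable chance of being informative about any given point that is still too uncertain.

**Lemma 3 (Informative queries).** *Let round $n$ be calm, $y\in\mathcal D$, and $t\ge4B/v$. If $vt\,s_{n-1}(y)\ge4(\Delta(y)+b)$, then*
$$\mathbb P\Big(c_{n-1}(x_n,y)\ge\tfrac12s_{n-1}(y)^2\ \Big|\ \mathcal F_{n-1}\Big)\ge\frac{e^{-t^2}}{64}.$$

*Proof.* Put $s=s_{n-1}(y)>0$ and $w=c_{n-1}(\cdot,y)/s$. Then $w\in\mathcal R_{n-1}$, $\|w\|=1$ and $w(y)=s$. Let
$$\mathcal C=\{z:\ z(y)\ge0,\ \ \mu_{n-1}+vz\le f_{\mathcal D}^*+b\text{ on }\mathcal D\}.$$
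The path $Z_n$ lies in $\mathcal C$ with conditional probability at least $5/8-1/2=1/8$. By Lemma 2(ii), $Z_n-tw\in\mathcal C$ with conditional probability at least $e^{-t^2}/64$. On that event, (1) gives
$$f_{\mathcal D}^*-\Delta(y)-Bs+vts\le G_n(y)\le G_n(x_n)\le f_{\mathcal D}^*+b+vt\,w(x_n).$$
Each of $Bs$ and $\Delta(y)+b$ is at most $vts/4$. Thus $w(x_n)\ge s/2$. ∎

### 3.2 A Gap-Dependent Bound on Posterior Uncertainty

**Theorem 1 (Uncertainty bound).** *There are kernel constants $C_0,C_1\ge1$ with the following property. For every decision domain and initial design, if*
$$\log N\ge C_0(1+B^2/v^2),\tag{5}$$
*then with probability at least $1-e^{-\sqrt N}$,*
$$s_N(x)\le C_1\Big(N^{-\alpha}+\frac{\Delta(x)}{v\sqrt{\log N}}\Big)\quad\text{for all }x\in\mathcal D.\tag{6}$$

*Proof.* We use only the rounds $N/2<n\le N$. Put $\eta=1/(4+4\alpha)$ and $t=\sqrt{\eta\log N}$. For large $C_0$, condition (5) gives $t\ge4B/v$ and $B\le v\sqrt{\log N}$, and it makes $N$ larger than any required kernel constant.

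*Step 1. Many rounds are calm.* Let $\bar s=C_{\rm sep}(N/32)^{-\alpha}$ and $q_n=\mathbb P(s_{n-1}(x_n)>\bar s\mid\mathcal F_{n-1})$. By Lemma 1(i), fewer than $N/32$ rounds have $s_{n-1}(x_n)>\bar s$. Lemma 2(i) therefore gives $\sum q_n<N/16$, except with probability $e^{-N/128}$. In that case at least $N/4$ rounds have $q_n\le1/4$.

In such a round, (1) and Lemma 1(ii) show that, with conditional probability at least $3/4-N^{-2}\ge5/8$,
$$\max_{\mathcal D}G_n=G_n(x_n)\le f_{\mathcal D}^*+B\bar s+vC_{\rm env}\sqrt{\log N}\,(\bar s+N^{-\alpha-1}).$$
The round is thus calm for $b=C_bv\beta_N$, where $C_b\ge1$ is a kernel constant. Let $\mathcal E$ be the event that at least $N/4$ rounds are calm. We have shown that $\mathbb P(\mathcal E^c)\le e^{-N/128}$.

*Step 2. One point.* Fix $y\in\mathcal D$, and put
$$S_y=\frac{4(\Delta(y)+b)}{vt}\ge N^{-\alpha},\qquad a=\frac{N^{1-\eta}}{256}.$$
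Let $O_n$ be the indicator of $c_{n-1}(x_n,y)\ge s_{n-1}(y)^2/2$. On $\mathcal E\cap\{s_N(y)>S_y\}$, Lemma 3 applies in every calm round. The conditional expectations of the $O_n$ then sum to at least $a$.

We claim that $\sum O_n\le a/2$ on this event. Otherwise, by Lemma 1(i), at least $a/4$ rounds have both $O_n=1$ and $s_{n-1}(x_n)\le C_{\rm sep}(a/4)^{-\alpha}$. In each of them $s_{n-1}(x_n)>0$, because $c_{n-1}(x_n,y)>0$. So (2) gives
$$\frac{s_n(y)^2}{s_{n-1}(y)^2}\le1-\frac{s_{n-1}(y)^2}{4s_{n-1}(x_n)^2}\le\exp\Big(-\frac{N^{-2\alpha}(a/4)^{2\alpha}}{4C_{\rm sep}^2}\Big).$$
Multiplying these bounds and using $\eta(1+2\alpha)\le1/2$ yields
$$s_N(y)^2\le\exp\big(-cN^{1-\eta(1+2\alpha)}\big)\le e^{-c\sqrt N}<N^{-2\alpha}.$$
This contradicts $s_N(y)>S_y$ and proves the claim. Since $\eta\le1/4$, Lemma 2(i) now gives
$$\mathbb P\big(\mathcal E\cap\{s_N(y)>S_y\}\big)\le e^{-a/8}\le e^{-N^{3/4}/2048}.$$

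*Step 3. All points.* By Assumption 3, there is a set $Y\subset\mathcal D$ of at most $CN^{\alpha d/\zeta}$ points such that every $x\in\mathcal D$ has some $y\in Y$ with $\|k_x-k_y\|\le N^{-\alpha}$. We have $s_N(y)\le S_y$ for all $y\in Y$, except with probability at most
$$e^{-N/128}+CN^{\alpha d/\zeta}e^{-N^{3/4}/2048}\le e^{-\sqrt N}.$$
Finally, $s_N(x)\le s_N(y)+N^{-\alpha}$ and $\Delta(y)\le\Delta(x)+BN^{-\alpha}$. Together with $B\le v\sqrt{\log N}$, these bounds give (6). ∎

From now on we enlarge $C_0$ so that $C_0\ge4C_1^2$.

### 3.3 Simple Regret of the Posterior-Mean Maximizer

**Theorem 2 (General upper bound without a cap).** *Run GP-TS for $N$ rounds, and let $\widehat x_N$ maximize $\mu_N$ over $\mathcal D$. Under (5), with probability at least $1-e^{-\sqrt N}$,*
$$f_{\mathcal D}^*-f(\widehat x_N)\le4C_1\|f-\mu_N\|\,N^{-\alpha}\le4C_1BN^{-\alpha}.\tag{7}$$
*If $\mathcal D=\mathcal X$ and the objective and initial design are fixed, then $f^*-f(\widehat x_N)=o(N^{-\alpha})$ almost surely.*

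*Proof.* Let $y$ maximize $f$ over $\mathcal D$. Since $\mu_N(\widehat x_N)\ge\mu_N(y)$, the bounds (1) and (6) give
$$\Delta(\widehat x_N)\le\|f-\mu_N\|\big(s_N(y)+s_N(\widehat x_N)\big)\le2C_1\|f-\mu_N\|N^{-\alpha}+\frac{C_1B}{v\sqrt{\log N}}\,\Delta(\widehat x_N).$$
The last coefficient is at most $1/2$, which proves (7).

For the second claim, the Borel–Cantelli lemma shows that almost surely (6) holds for all large $N$. Then $s_N\to0$ on $\mathcal X$, so $\bigcap_N\mathcal R_N=\{0\}$. The projections $f-\mu_N$ of $f$ onto these decreasing subspaces therefore tend to zero in norm. ∎

**Remark 1 (Comparison with GP-CTS).** On $\mathcal X$, or on a grid of mesh $O(N^{-\alpha/\zeta})$, we have $f^*-f_{\mathcal D}^*=O(BN^{-\alpha})$. The regret never exceeds $2B$, so (7) gives worst-case expected regret $O(N^{-\alpha})$. Spending the last evaluation on $\widehat x_{N-1}$ gives the same rate for the best query. This is the rate of GP-CTS [1, Theorem 4], obtained without its input $\overline B\ge B$. The constant in (7) is linear in $B$, whereas the constant there contains $\Phi(-B/v)^{-\alpha}$, with $\Phi$ the standard normal distribution function. Both high-probability bounds need a budget exponential in $B^2/v^2$.

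### 3.4 Simple Regret of the Best Query for $\nu<2$

**Theorem 3 (No logarithm for rough Matérn kernels).** *For a Matérn kernel with $\nu<2$, there are kernel constants $C_2,C_3\ge1$ with the following property. Let every point of $\mathcal X$ be within $N^{-1/d}$ of $\mathcal D$. Let $x^*$ maximize $f$ over $\mathcal X$, and assume one of the following:*

- *(a) $\nu<1$;*
- *(b) $\nu=1$ and $\operatorname{dist}(x^*,\partial\mathcal X)\ge C_2N^{-1/d}$;*
- *(c) $1<\nu<2$ and $x^*\in(0,1)^d$.*

*Under (5), for every initial design,*
$$\mathbb P\big(r_N^{\rm best}\le C_3BN^{-\nu/d}\big)\ge1-e^{-\sqrt N}.$$

*Proof.* In each case, with $C$ independent of $C_2$,
$$f^*-f(x)\le CB|x-x^*|^\nu\qquad\text{for }x\in\mathcal X,\ |x-x^*|\le C_2N^{-1/d}.\tag{8}$$
In case (a), this is the first estimate of Proposition 1(i). In case (b), it follows from the second, because $2x^*-x\in\mathcal X$ and $f(2x^*-x)\le f^*$. In case (c), it follows from the third, because $\nabla f(x^*)=0$.

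Choose $y\in\mathcal D$ within $N^{-1/d}$ of $x^*$. By (8), $\Delta(y)\le CBN^{-\nu/d}$. Then (5) and (6) give $s_N(y)\le CN^{-\nu/d}$. By Proposition 1(ii), some query lies within $C'N^{-1/d}$ of $y$, where $C'$ does not depend on $C_2$. Set $C_2=1+C'$ and apply (8) to that query. ∎

## 4 Simple Regret Lower Bounds of GP-TS

In this section $k$ is a Matérn kernel, $\alpha=\nu/d$, and constants may also depend on $B$ and $v$. We treat two constructions together, indexed by the order $m$ at which the objective falls away from its maximum. The case $m=2$ has an interior peak, and the case $m=1$ has a peak at a corner. Each requires $\nu\ge m$.

### 4.1 Decision Domains and Hard Objectives

*Decision domains.* A sequence $\mathcal D_N$ is *admissible* if $\mathcal D_N=\mathcal X$, in which case we set $\gamma_N=0$, or if $\mathcal D_N=\{0,\gamma_N,2\gamma_N,\dots,1\}^d$ with
$$\gamma_N=o(N^{-1/d}),\qquad \gamma_N=O(N^{-\nu/(2d)}).\tag{9}$$
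This includes the grids of [1, Corollary 1 and Theorem 3]. The second condition is used only for the matching upper bound.

*Hard objectives.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1/4$ and zero for $|x|\ge1/2$. Let $0<\delta\le1/4$, to be chosen later. Define a length $\varepsilon$ and a weight $\lambda$ by
$$\begin{aligned}\nu>m:&\quad\varepsilon=\delta\beta_N^{1/m},&&\lambda=\chi,\\ \nu=m:&\quad\varepsilon=\delta N^{-1/d},&&\lambda(x)=J^{-1/2}\sum_{j=0}^{J-1}\chi(2^jx),\quad J=\lfloor\log_2N^{1/d}\rfloor-1.\end{aligned}$$
At the endpoint $\nu=m$, the sum over scales raises the peak by a factor $\sqrt J$ while keeping the norm bounded.

With $\mathbf 1=(1,\dots,1)$, define a polynomial $g$ and an *anchor* $p$ by
$$\begin{aligned}m=2:&\quad g(x)=\varepsilon^2-|x-\varepsilon d^{-1/2}\mathbf 1|^2,&&p=0,\\ m=1:&\quad g(x)=\varepsilon-\mathbf 1\cdot x,&&p=(\varepsilon,0,\dots,0).\end{aligned}$$
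The objective is $f_N=\kappa\lambda g$, for a constant $\kappa>0$. It vanishes at $p$ and on the plateau $\mathcal P=[1/2,1]^d$, and it is nonpositive at all $x\in\mathcal X$ with $|x|\ge2\varepsilon$. For $m=2$ we run standard GP-TS. For $m=1$ we prescribe $x_1=p$.

**Proposition 2 (Properties of the objectives).** *There is $\kappa>0$ such that the following hold for large $N$. Neither $\kappa$ nor the other constants depend on $\delta$ or $N$.*

*(i) $\|f_N\|\le B$.*

*(ii) $4\varepsilon\le N^{-1/d}$, the weight $\lambda$ is constant on $\{|x|\le4\varepsilon\}$, and $f_N^*=\kappa\lambda(0)\varepsilon^m\asymp\delta^m\beta_N$.*

*(iii) Let $2\le n\le N$, $h=n^{-1/d}$ and $x\in[0,h]^d$. Then $-f_N(x)\le Ch^m$ if $\nu>m$, and $-f_N(x)\le Ch^m\sqrt{\log n}$ if $\nu=m$.*

### 4.2 Three Key Lemmas

Call round $n$ *regular* if $x_1=p$ and
$$s_{n-1}(x)\le C_R\Big(n^{-\alpha}+\frac{f_N^*-f_N(x)}{\sqrt{\log n}}\Big)\quad\text{for all }x\in\mathcal D_N.\tag{10}$$
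The constant $C_R$ is supplied by the next lemma. In this subsection $N$ is sufficiently large, and $C_R,c_*,C_*,n_*$ do not depend on $N$, $\delta$ or $M$. Appendix C proves Proposition 2 and the three lemmas.

**Lemma 4 (Initial rounds and regularity).** *There is $C_R$ with the following property. Let $M$ be a sufficiently large fixed integer and $n_1=M^d+1$. There is an event $E\in\mathcal F_{n_1}$, of probability at least some $c_M>0$ independent of $N$, on which $f_N(x_n)\le0$ for all $n\le n_1$. Given $E$, all rounds $n_1<n\le N$ are regular with probability at least $3/4$.*

**Lemma 5 (Overshoot on the plateau).** *There are $c_*>0$ and $n_*$ such that every regular round $n_*\le n\le N$ satisfies*
$$\mathbb P\big(G_n(x_n)\le c_*\beta_n\mid\mathcal F_{n-1}\big)\le n^{-2}.$$

**Lemma 6 (Low maxima near the peak).** *There is $C_*$ such that every regular round $n_*\le n\le N$ satisfies*
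$$\mathbb P\big(|x_n|<2\varepsilon,\ \ G_n(x_n)>C_*(\sqrt\delta+n^{-1})\beta_n\mid\mathcal F_{n-1}\big)\le n^{-2}.$$

### 4.3 Lower Bounds in Every Dimension

**Theorem 4 (Logarithmic lower bounds).** *Fix $d\ge1$, $B,v>0$, a Matérn kernel and an admissible sequence $\mathcal D_N$. In each of the following cases there is $c>0$ such that, for all large $N$, an objective $f_N$ with $\|f_N\|\le B$ satisfies*
$$\mathbb P\big(r_N^{\rm best}\ge cN^{-\nu/d}\sqrt{\log N}\big)\ge c.$$

- *(a) $\nu\ge2$, for standard GP-TS. The maximizer of $f_N$ lies in $(0,1)^d$.*
- *(b) $\nu\ge1$, for GP-TS with one prescribed initial point, which depends on $N$.*

*Proof.* Take $m=2$ for (a) and $m=1$ for (b). Choose $\delta$ with $C_*\sqrt\delta\le c_*/2$. Then choose $M$ in Lemma 4 so large that
$$n_1\ge n_*,\qquad C_*/n_1\le c_*/2,\qquad \sum_{n>n_1}2n^{-2}\le1/4.$$
By Lemmas 5 and 6, a regular round $n>n_1$ has $|x_n|<2\varepsilon$ with conditional probability at most $2n^{-2}$.

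Given $E$, with probability at least $3/4-1/4$, all rounds after $n_1$ are therefore regular and satisfy $|x_n|\ge2\varepsilon$. Every observed value is then nonpositive, so $r_N^{\rm best}\ge f_N^*\asymp\delta^m\beta_N$. This event has probability at least $c_M/2$. ∎

## 5 Sharp Rates for the Best Query

Let $\mathcal B$ be the Matérn RKHS ball of radius $B$. Let $\mathcal B_{\rm int}$ consist of its elements with a maximizer in $(0,1)^d$, with the margin of Theorem 3(b) required when $\nu=1$. For a class $\mathcal A$, let $R_N(\mathcal A)=\sup_{f\in\mathcal A}\mathbb E[r_N^{\rm best}]$ for standard GP-TS. Let $\overline R_N(\mathcal A)$ be the same supremum taken also over initial designs.

**Corollary 1 (Smoothness thresholds).** *For every $d\ge1$, all $B,v>0$, and every admissible sequence of decision domains,*
$$R_N(\mathcal B_{\rm int})\asymp\overline R_N(\mathcal B_{\rm int})\asymp\begin{cases}N^{-\nu/d},&\nu<2,\\ N^{-\nu/d}\sqrt{\log N},&\nu\ge2,\end{cases}$$
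$$\overline R_N(\mathcal B)\asymp\begin{cases}N^{-\nu/d},&\nu<1,\\ N^{-\nu/d}\sqrt{\log N},&\nu\ge1.\end{cases}$$
*Moreover, $R_N(\mathcal B)\asymp\overline R_N(\mathcal B)$ when $\nu<1$ or $\nu\ge2$.*

The proof is in Appendix D. For the two most common Matérn kernels and interior maximizers, the best query of standard GP-TS is thus minimax optimal at $\nu=3/2$ and loses $\sqrt{\log N}$ at $\nu=5/2$, in every dimension.

## 6 Conclusions

The logarithmic loss of GP-TS comes from returning its best query. The sampler reduces the uncertainty at all near-optimal points at the minimax rate, so maximizing the posterior mean removes the loss without a norm bound. For the best query, the loss begins at $\nu=2$ for interior maximizers, and at $\nu=1$ when boundary maximizers and arbitrary initial designs are both allowed.

For $1\le\nu<2$, the order of $R_N(\mathcal B)$ remains between $N^{-\nu/d}$ and $N^{-\nu/d}\sqrt{\log N}$. By Theorem 4(b), a proof of the smaller rate would have to use how the run is started.

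## Appendix A. Proofs for Section 2

*Proof of Proposition 1.* (i) Extend $u$ to $H^\tau(\mathbb R^d)$ with norm at most $C\|u\|$, and put $r=|z|\le\sqrt d$. Fourier inversion and the Cauchy–Schwarz inequality bound the three expressions by
$$C\|u\|\Big(\int_0^\infty\phi(rt)^2(1+t)^{-2\nu-1}\,dt\Big)^{1/2},$$
where $\phi(s)$ is $\min\{s,1\}$, $\min\{s^2,1\}$ and $\min\{s^2,s\}$, respectively. Splitting the integral at $t=1/r$ gives the claims.

(ii) Fix a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le\psi(0)=1$. For $a\in\mathbb R^K$, let
$$u=\sum_ia_ih^\nu\psi\big((\cdot-z_i)/h\big).\tag{A.1}$$
The supports are disjoint, so $\|u\|_{H^j(\mathbb R^d)}\le Ch^{\tau-j}|a|$ for $j=0$ and $j=\lceil\tau\rceil$. Interpolating between these bounds gives $\|u\|\le C|a|$. Since $u\in\mathcal R_n$,
$$h^\nu|a|^2=\Big\langle u,\sum_ia_ic_n(\cdot,z_i)\Big\rangle\le C|a|\Big(\sum_{i,j}a_ia_jc_n(z_i,z_j)\Big)^{1/2}.$$
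This is the matrix bound. For the last claim, take $K=1$ and $h=\operatorname{dist}(x,X_n)/\sqrt d$.

(iii) The seminorm scales by $h^{\tau-d/2}=h^\nu$, so we may take $Q$ to be the unit cube. The Bramble–Hilbert lemma, which holds for integer and fractional orders [11], provides a polynomial $P$ of degree less than $\tau$ with $\|u-P\|_{H^\tau(Q)}\le C|u|_{H^\tau(Q)}$. Sobolev embedding gives the same bound for $[u-P]_{0,Q}$ and $[u-P]_{\theta,Q}$.

Every point of $Q$ is within $\sqrt d\,\rho$ of $[\rho,1-\rho]^d$, and hence within $(1+\sqrt d)\rho$ of $Y\cap Q$. On polynomials of bounded degree, all our seminorms are at most $C[\,\cdot\,]_{0,Q}$. For small $\rho$, the gradient bound therefore gives $[P]_{0,Q}\le2\sup_{Y\cap Q}|P|$. Thus
$$[P]_{\theta,Q}\le C\Big(\sup_{Y\cap Q}|u|+[u-P]_{0,Q}\Big),$$
and the triangle inequality completes the proof. ∎

## Appendix B. Proofs for Section 3

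*Proof of Lemma 2.* (i) We have $\mathbb E[2^{-O_n}\mid\mathcal F_{n-1}]=1-q_n/2\le e^{-q_n/2}$. So $\prod_ne^{q_n/2}2^{-O_n}$ has expectation at most one. On the stated event it is at least $e^{a(1-\log2)/2}\ge e^{a/8}$. Apply Markov's inequality.

(ii) Work conditionally on the history. The Cameron–Martin space of $Z_n$ is $\mathcal R_{n-1}$. By the Cameron–Martin theorem [10, Section 2.4], the law of $Z_n-w$ has density $D=\exp(-W-\|w\|^2/2)$ with respect to the law of $Z_n$, where $W\sim\mathcal N(0,\|w\|^2)$. The Cauchy–Schwarz inequality gives
$$\mathbb P(Z_n\in\mathcal C)^2\le\mathbb E\big[D\mathbf 1_{\{Z_n\in\mathcal C\}}\big]\,\mathbb E[D^{-1}]=\mathbb P(Z_n-w\in\mathcal C)\,e^{\|w\|^2}.\qquad∎$$

## Appendix C. Proofs for Section 4

### C.1 Proposition 2: Properties of the Objectives

(i) For $\nu>m$, the functions $\chi g$ have a common compact support and uniformly bounded derivatives of each order. Their norms are therefore bounded.

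For $\nu=m$, let $g_j$ be $g$ with $\varepsilon$ replaced by $2^j\varepsilon\le1$. Then $\chi(2^jx)g(x)=2^{-jm}(\chi g_j)(2^jx)$. The functions $\chi g_j$ have the same uniform smoothness, so
$$\big|\widehat{\lambda g}(\xi)\big|\le\frac C{\sqrt J}\sum_{j=0}^{J-1}\frac{2^{-j(d+m)}}{(1+2^{-j}|\xi|)^{d+m+1}}\le\frac C{\sqrt J}\,\frac{\min\{1,2^J/|\xi|\}}{(1+|\xi|)^{d+m}}.$$
The second step sums the geometric series over $2^j\le|\xi|$ and $2^j>|\xi|$ separately. Since $2\tau=2m+d$,
$$\|\lambda g\|^2\le\frac CJ\int_{\mathbb R^d}\frac{\min\{1,2^J/|\xi|\}^2}{(1+|\xi|)^d}\,d\xi\le C.$$
In both cases a small fixed $\kappa$ gives $\|f_N\|\le B$.

(ii) If $\nu>m$, then $\beta_N^{1/m}=o(N^{-1/d})$ and $\lambda=1$ on $\{|x|\le1/4\}$. If $\nu=m$, then $\lambda=\sqrt J\asymp\sqrt{\log N}$ on $\{|x|\le2^{-J-1}\}$, and $2^{-J-1}\ge N^{-1/d}\ge4\varepsilon$. In both cases $\lambda$ is constant on the part of $\mathcal X$ where $g>0$, and $\max_{\mathcal X}g=\varepsilon^m$.

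(iii) On $\mathcal X$ we have $-g(x)\le\sqrt d\,|x|^m$, which settles the case $\nu>m$. If $\nu=m$, at most $\log_2(2+1/|x|)$ terms of $\lambda(x)$ are nonzero. The function $r^m\log(2+1/r)$ is increasing, so
$$-f_N(x)\le Ch^m\frac{\log n}{\sqrt J}\le Ch^m\sqrt{\log n}.\qquad∎$$

### C.2 Lemma 4: Initial Rounds and Regularity

*Step 1. The anchor.* For $m=1$ the anchor is prescribed. For $m=2$ we have $\nu>1$, so the Matérn process on $\mathbb R^d$ has continuously differentiable paths [12]. Choose $L$ such that $Z_1$ is $L$-Lipschitz on $\mathcal X$ with probability at least $1/2$.

The function $w(x)=-2L\,\mathbf 1\cdot x$ belongs to $\mathcal H_k$. By Lemma 2(ii), $Z_1-w$ is $L$-Lipschitz with probability at least $e^{-\|w\|^2}/4$. On that event $Z_1(x)\le Z_1(0)-L|x|$ on $\mathcal X$. Hence $x_1=0=p$.

*Step 2. Spreading the next queries.* Divide $\mathcal X$ into $M^d$ equal cubes. Let $A_2,\dots,A_{n_1}$ be the open balls of radius $1/(4M)$ around their centers. Define
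$$E=\{x_1=p,\ x_n\in A_n\text{ for }2\le n\le n_1\}.$$
For large $N$, the balls miss $\{|x|\le2\varepsilon\}$. So $f_N(x_n)\le0$ on $E$ for all $n\le n_1$.

By $|\mu_{n-1}|\le B$ and Lemma 1(ii), there is a constant $R$ such that $\sup|G_n|\le R$ with conditional probability at least $1/2$, for every history. Fix a smooth $w_n$ that vanishes outside $A_n$ and equals $3R$ on the concentric ball of half the radius. For large $N$ this smaller ball meets $\mathcal D_N$.

If the queries before round $n$ meet the requirements of $E$, then $w_n\in\mathcal R_{n-1}$. By Lemma 2(ii), $\sup|G_n-w_n|\le R$ with conditional probability at least $\frac14e^{-\|w_n\|^2/v^2}$. On that event $G_n\ge2R$ at some decision point, while $G_n\le R$ outside $A_n$. Thus $x_n\in A_n$. Multiplying these finitely many bounds gives $\mathbb P(E)\ge c_M$.

*Step 3. Regularity.* On $E$, every point of $\mathcal X$ is within $\sqrt d/M$ of $X_{n_1}$. Apply Proposition 1(iii) with $\theta=0$ and $Y=X_{n_1}$, on cubes of side $\sqrt d/(\rho M)\le1$, to the unit ball of $\mathcal R_{n_1}$. This gives $s_{n_1}\le CM^{-\nu}$ on $\mathcal X$. For $n_1<n\le2n_1$ it follows that $s_{n-1}\le Cn^{-\alpha}$, with $C$ independent of $M$.

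For $n>2n_1$, condition on $\mathcal F_{n_1}$ and treat the first $n_1$ queries as an initial design. For large $M$, Theorem 1 applies with budget $n-1$. It gives (10), with a constant independent of $M$ and $\delta$, except with probability $e^{-\sqrt{n-1}}$. These probabilities sum to at most $1/4$ when $M$ is large. ∎

### C.3 Lemma 5: Overshoot on the Plateau

Put $h=n^{-1/d}$, so that $h^\nu=n^{-\alpha}$. Take $n_*$ large enough that $\beta_n$ decreases for $n\ge n_*$. Then
$$f_N^*\le C\delta^m\beta_N\le C\delta^m\beta_n.\tag{C.1}$$

*Step 1. Coverage.* By (10) and (C.1), $s_{n-1}\le Ch^\nu$ on $\mathcal D_N\cap\mathcal P$. By Proposition 1(ii), each point of this set is within $Ch$ of $X_{n-1}$. Every point of $\mathcal P$ is within $\sqrt d\,\gamma_N$ of $\mathcal D_N\cap\mathcal P$. By (9), every point of $\mathcal P$ is therefore within $C'h$ of $X_{n-1}$.

*Step 2. Comparison points.* For large $n_*$, we can partition $\mathcal P$ into $K_0\asymp n$ equal cubes of side between $C'h/\rho$ and $2C'h/\rho$. At least half of them, say $Q_1,\dots,Q_K$, have at most $2n/K_0\le C$ queries in their interiors.

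Divide each $Q_i$ into a fixed number of equal subcubes, larger than this bound. One subcube has no query in its interior. Since $\gamma_N=o(N^{-1/d})$, it contains an open ball of radius $ch$ that misses $X_{n-1}$ and is centered at a point $z_i\in\mathcal D_N$.

*Step 3. The Gaussian maximum.* Let $\Sigma=[c_{n-1}(z_i,z_j)]_{i,j}$. Proposition 1(ii) gives $\Sigma\succeq ch^{2\nu}I$. For $u\in\mathcal R_{n-1}$, Proposition 1(iii) with $Y=X_{n-1}$ and (3) give
$$\sum_iu(z_i)^2\le Ch^{2\nu}\sum_i|u|_{H^\tau(Q_i)}^2\le Ch^{2\nu}\|u\|^2.$$
By (4) and the Cauchy–Schwarz inequality, $\Sigma\preceq Ch^{2\nu}I$. Also $\mu_{n-1}(z_i)\ge-Bs_{n-1}(z_i)\ge-Ch^\nu$.

Apply Lemma 1(iii) to $V_i=h^{-\nu}Z_n(z_i)$. Since $K\asymp n$, after enlarging $n_*$ we have
$$G_n(x_n)\ge\max_iG_n(z_i)\ge h^\nu\big(c\sqrt{\log n}-C\big)>c_*\beta_n$$
with conditional probability at least $1-n^{-2}$. ∎

### C.4 Lemma 6: Low Maxima Near the Peak

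Define $Tu=u$ if $m=1$, and $Tu(x)=2u(x/2)-u(x)$ if $m=2$. Let $S=\{x\in\mathcal X:|x|\le4\varepsilon\}$.

*Step 1. Reduction to $TG_n$.* Suppose that $|x_n|<2\varepsilon$. Then $2x_n\in\mathcal D_N$ in both implementations, so $G_n(2x_n)\le G_n(x_n)$. For either value of $m$,
$$G_n(x_n)\le TG_n(mx_n)\le\sup_STG_n.\tag{C.2}$$

*Step 2. Variance.* Put $h=n^{-1/d}$ and $Q=[0,h]^d$. By Proposition 2(ii), $Q$ contains $S$, and $S$ contains $p$. Let $u\in\mathcal R_{n-1}$ with $\|u\|\le1$. Then $u(p)=0$ and $|u|\le s_{n-1}$. By (9), Proposition 1(iii) applies on $Q$ with $Y=\mathcal D_N$.

If $\nu>m$, then (10), (C.1) and Proposition 2(iii) give
$$\sup_{\mathcal D_N\cap Q}|u|\le C\big(h^\nu+h^m/\sqrt{\log n}\big).$$
Since $h^{\nu-m}\le C/\sqrt{\log n}$, it follows that $[u]_{m,Q}\le C/\sqrt{\log n}$. Because $u(p)=0$, the value $Tu(x)$ is, up to sign, a difference of $u$ of order $m$. Hence, on $S$,
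$$|Tu|\le\frac{C\varepsilon^m}{\sqrt{\log n}}=\frac{C\delta^m\beta_N}{\sqrt{\log n}}\le C\delta^mn^{-\alpha}.$$

If $\nu=m$, the same estimates give $\sup_{\mathcal D_N\cap Q}|u|\le Ch^\nu$, and so $[u]_{1/2,Q}\le Ch^{\nu-1/2}$. Using $u(p)=0$ and $\varepsilon\le\delta h$, we obtain $|Tu|\le C\sqrt\delta\,n^{-\alpha}$ on $S$.

In both cases, (4) shows that the conditional standard deviation of $TZ_n$ is at most $C\sqrt\delta\,n^{-\alpha}$ on $S$. Since $f_N-\mu_{n-1}\in\mathcal R_{n-1}$ has norm at most $B$, a bound of the same form holds for $|T(f_N-\mu_{n-1})|$.

*Step 3. Mean and envelope.* For $m=1$ we have $Tf_N\le f_N^*$. For $m=2$ and $x\in S$, the weight is constant, so $Tf_N(x)=\frac12\kappa\lambda(0)|x|^2\le8f_N^*$.

The process $TZ_n$ satisfies the increment condition of Lemma 1(ii). That lemma and (C.1) give, with conditional probability at least $1-n^{-2}$,
$$\sup_STG_n\le8f_N^*+C\sqrt\delta\,n^{-\alpha}+C\sqrt{\log n}\,\big(\sqrt\delta\,n^{-\alpha}+n^{-\alpha-1}\big)\le C_*(\sqrt\delta+n^{-1})\beta_n.$$
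Combining this with (C.2) proves the lemma. ∎

## Appendix D. Proof of Corollary 1

Theorem 3 and $r_N^{\rm best}\le2B$ give the upper bounds without the logarithm. Theorem 4 gives the lower bounds with it. The remaining two bounds use known arguments, which we repeat to cover initial designs and the class $\mathcal B_{\rm int}$.

*The bound $\overline R_N(\mathcal B)=O(\beta_N)$, following [1].* Let $y$ maximize $f$ over $\mathcal D_N$. In each round $n>N/2$, with conditional probability at least $\Phi(-B/v)-N^{-2}$, we have both $G_n(y)\ge f(y)$ and the envelope of Lemma 1(ii) with $M=N$. In such a round,
$$\Delta(x_n)\le G_n(x_n)-f(x_n)\le C\sqrt{\log N}\,\big(s_{n-1}(x_n)+N^{-\alpha}\big).$$
By Lemma 2(i), there are at least $cN$ such rounds, except with probability $e^{-cN}$. By Lemma 1(i), one of them has $s_{n-1}(x_n)\le CN^{-\alpha}$.

To bound the grid error, let $z$ be a decision point nearest to a maximizer $x^*$ of $f$ on $\mathcal X$. If $\nu\le1$, then $f^*-f(z)\le C\omega_1(|z-x^*|)$. If $\nu>1$, then $z$ shares each coordinate of $x^*$ that equals $0$ or $1$, and the other partial derivatives of $f$ vanish at $x^*$. Thus $(z-x^*)\cdot\nabla f(x^*)=0$, and $f^*-f(z)\le C\omega_2(|z-x^*|)$. By (9), both errors are $O(\beta_N)$.

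*The bound $R_N(\mathcal B_{\rm int})=\Omega(N^{-\nu/d})$, following [2].* Place $2N$ disjoint balls of radius $cN^{-1/d}$ in $[1/4,3/4]^d$. When $f=0$, some ball is never queried with probability at least $1/2$. By (A.1), this ball supports a bump of norm at most $B$ and height $cN^{-\nu/d}$. With that bump as the objective, the run has the same law until it first enters the ball. It therefore still misses the ball with probability at least $1/2$. ∎

## References

[1] H. Wang, Y. Zheng, S. Wang and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

[2] A. D. Bull. Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, 12:2879–2904, 2011.

[3] E. Vazquez and S. Petit. Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv:2607.29245, 2026.

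[4] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

[5] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[6] Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.

[7] G. Santin and B. Haasdonk. Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. arXiv:1612.02672, 2016.

[8] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[9] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

[10] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[11] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463, 1980.

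[12] N. Da Costa, M. Pförtner, L. Da Costa and P. Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886.

[13] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
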